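# Uncertainty Sampling with Class Means Learns the Right Direction and the Wrong Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, uncertainty sampling makes the two estimated means of a class-mean classifier collapse onto one point. In higher dimensions, the vanishing difference of the means still has a direction, and we ask where it points. For every monotone single-index model satisfying two regularity conditions, we prove that it converges almost surely to the Bayes direction, with the sharp rate exponent 1/4. For Gaussian classes, the classifier therefore finds Fisher's discriminant without estimating a covariance, which it generally fails to do under random sampling. However, for balanced Gaussian classes its offset converges to a wrong value with probability one. We determine exactly how much random sampling repairs this. Suppose that query $t+1$ is random with nonincreasing probability $p_t$, and that the mean difference is not an eigenvector of the covariance. Then the classifier is almost surely consistent if and only if $p_t\to0$ and $\sum_t p_t/t=\infty$.

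**Keywords:** Uncertainty sampling · Consistency · Class-mean classifier

## 1 Introduction

When labels are costly, a learner may benefit from choosing which examples to annotate. Uncertainty sampling [11] chooses examples on or near the current decision boundary. The resulting training set is biased, so a classifier fitted to it can have a different limit than under random sampling.

Penzel *et al.* [16] isolate this effect for a threshold placed halfway between two estimated class means on the real line. They prove that the means form nested intervals which shrink to a point, and that this point can differ from the optimal threshold. Their motivation is the output layer of a deep network, which acts on a feature space of several dimensions.

In several dimensions, their result raises a new question. The normal of the decision boundary is the difference of the estimated means. *If this difference collapses to zero, where does it point?* One might expect noise to take over, because the two classes of the training set become indistinguishable. Even with exact means, the classifier usually has the wrong normal, because it ignores correlations between features.

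Our main contribution is to show that the collapse corrects this error. The normal converges almost surely to the Bayes direction, even from one initial example per class (Theorem 1). The input distribution need not be symmetric, and the learner does not know the link function. For balanced Gaussian classes, we then characterize consistency (Theorem 2). Uncertainty sampling gives the wrong offset, and any fixed positive share of random queries generically prevents consistency. A share that vanishes slowly enough gives the Bayes classifier.

Sect. 3 defines the system. Sect. 4 treats the direction and Sect. 5 the offset. Two auxiliary proofs are in the appendices.

## 2 Related Work

The closest work is [16]. We use its estimators, and the product that contracts its intervals reappears in Lemma 3. Its convergence proof relies on the order of the real line, and it shows that inconsistency is possible. In contrast, we have no nested sets, and our inconsistency statement holds with probability one.

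Mussmann and Liang [15] explain why the bias of uncertainty sampling can be helpful. They prove convergence to stationary points of a smoothed zero-one loss, using a query band of fixed width, growing regularization, and an assumption that the iterates stay bounded. Our queries lie exactly on the boundary, and we prove boundedness in the Gaussian case. There, the limit is almost surely *not* stationary for the zero-one loss. The same authors analyze a two-stage logistic method with a fixed share of random queries [14].

Raj and Bach [17], Liu and Li [13], and Haimovich *et al.* [7] give guarantees for gradient updates with selective queries. Other work studies selection in high-dimensional regimes [1,2,18]. These results do not cover refitted class means.

Kinzel and Ruján [8] study Hebbian learning from queries orthogonal to the current weight vector, with isotropic inputs and no offset. Our update has the same orthogonality. Dasgupta *et al.* [4] analyze an active perceptron for separable data on the sphere. With random samples, linear regression recovers a single-index direction under conditions such as elliptical symmetry [12]. We need neither this symmetry nor a matrix inversion.

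Adding random queries with probabilities $p_t$ is due to Dasgupta [3] and Goetz and Tewari [6]. For suitably tuned histogram rules, $\sum p_t=\infty$ suffices [6]. We find that class means need far more exploration, and that it must nevertheless vanish. Wrong limits of greedy estimation are also known in adaptive control [9]. Our Lemma 5 adapts the classical change-of-measure argument against superefficiency [19, Ch. 8].

## 3 Problem Setting

Let $d\ge2$, and let $(X,Y)$ take values in $\mathbb R^d\times\{-1,+1\}$. We write $|\cdot|$ for the Euclidean norm and make two assumptions.

**(A1)** $\mathbb E[Y\mid X=x]=g(\theta\cdot x)$, where $|\theta|=1$ and $g=\tanh\circ\,\varphi$. The function $\varphi$ is $C^1$, and $\varphi'$ lies between two positive constants.

**(A2)** $X$ has density $f=e^{-U-\psi}$, where $\psi$ is bounded and continuous. The function $U$ is $C^2$, and the eigenvalues of its Hessian lie between two positive constants.

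Thus the log-odds increase along $\theta$, which is the normal of the Bayes boundary. Sect. 5 verifies both assumptions for Gaussian classes.

The system starts with $m_0\ge1$ independent examples from each class. Time $t\ge 2m_0$ counts all labeled examples $(X_1,Y_1),\dots,(X_t,Y_t)$. Let $n_{t,y}$ and $\hat\mu_{t,y}$ be the size and the mean of class $y$, and put

$$w_t=\hat\mu_{t,+}-\hat\mu_{t,-},\qquad c_t=\tfrac12(\hat\mu_{t,+}+\hat\mu_{t,-}),\qquad u_t=w_t/|w_t|.$$

The classifier predicts the sign of $u_t\cdot(x-c_t)$. Its boundary is the hyperplane $H_t=\{x:u_t\cdot x=\hat M_t\}$, with offset $\hat M_t=u_t\cdot c_t$.

An *uncertainty query* draws $X_{t+1}$ from the normalized restriction of $f$ to $H_t$. This is the limiting law of an unlabeled example conditioned to lie in a shrinking band around $H_t$. A *random query* draws $X_{t+1}$ from $f$. In both cases the label follows (A1).

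We fix a nonincreasing sequence $(p_t)_{t\ge1}$ in $[0,1]$. Independently of the past, query $t+1$ is random with probability $p_t$ and is an uncertainty query otherwise. Pure uncertainty sampling is the case $p_t\equiv0$.

*Claim.* Least confidence, margin and entropy all identify $H_t$ as the set of most uncertain points. Almost surely $w_t\neq0$ for all $t$. With $(X,Y)=(X_{t+1},Y_{t+1})$ and $N=n_{t,Y}+1$,

$$w_{t+1}=\Big(1-\frac1{2N}\Big)w_t+\frac{Y(X-c_t)}{N},\qquad c_{t+1}=c_t+\frac{X-c_t-Yw_t/2}{2N}.\tag{1}$$

*Proof.* Extending [16], the fitted model consists of two equally weighted spherical Gaussians with a shared variance. Its log-odds are proportional to $w_t\cdot(x-c_t)$, and each metric is strictly monotone in their absolute value. Eq. (1) is the running-mean update of $\hat\mu_{t,Y}=c_t+Yw_t/2$. An uncertainty query has $X-c_t\perp w_t$, so it keeps $w_t$ nonzero. Initial examples and random queries have densities, so they produce $w_t=0$ with probability zero. □

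## 4 Theoretical Investigation of the Direction

All statements about trajectories hold almost surely. The letter $C$ denotes a finite positive constant, which may be random and may change between occurrences. We write $t^{o(1)}$ for a quantity that is $O(t^\eta)$ for every $\eta>0$, and $\mathbb E_t$ for expectation given the history at time $t$. Sums over query steps start at $2m_0$.

We first describe a single query. Let $H$ be a hyperplane or $\mathbb R^d$, and let $x_H$ minimize $U$ on $H$. If $X$ is drawn from $f$ restricted to $H$, then by (A2) the density $f_H$ of $X-x_H$ on $H-x_H$ satisfies

$$C^{-1}e^{-C|x|^2}\le f_H(x)\le Ce^{-|x|^2/C}.\tag{2}$$

Here $C$ is deterministic and independent of $H$. The same bounds hold given the label, because $\log(1\pm g)$ is Lipschitz.

The next two lemmas are proved in Appendices A and B. The first holds for any filtration.

**Lemma 1.** *Let $(\xi_t)$ be adapted, with $\mathbb E_t|\xi_{t+1}|^k\le t^{o(1)}$ for every $k$. Put $\tilde\xi_{j+1}=\xi_{j+1}-\mathbb E_j\xi_{j+1}$.*

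*(a) We have $|\xi_t|\le t^{o(1)}$ and, uniformly in $s<t$,*
$$\Big|\sum_{j=s}^{t-1}\tilde\xi_{j+1}\Big|\le t^{o(1)}\Big(1+\Big(\sum_{j=s}^{t-1}\mathbb E_j|\xi_{j+1}|^2\Big)^{1/2}\Big).$$

*(b) If $\xi_t\ge0$, each of $\sum_{j<t}\xi_{j+1}$ and $\sum_{j<t}\mathbb E_j\xi_{j+1}$ is at most twice the other plus $t^{o(1)}$.*

*(c) If $\sup_t\mathbb E_t|\xi_{t+1}|^4<\infty$, then $\frac1t\sum_{j<t}\tilde\xi_{j+1}$ and $\sum_{j\ge t}\tilde\xi_{j+1}/j$ are $O(\nu_t)$, where $\nu_t=\sqrt{(\log t)/t}$.*

**Lemma 2.** *The quantity $B_t=1+\max_{s\le t}\max_y|\hat\mu_{s,y}|$ is $O(\sqrt{\log t})$.*

We write $x_t\lesssim x_t'$ if $x_t\le Ce^{CB_t}x'_t$ for all large $t$. The hidden factor is nondecreasing, and it is $t^{o(1)}$ by Lemma 2. For either query type, $U(x_H)\le U(c_t)$, and hence $|x_H|\le CB_t$. By (2) and (A1), each label has conditional probability $\gtrsim1$. Eq. (2) and Lemma 1(b) now give

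$$\mathbb E_t|X_{t+1}|^k\lesssim1\ \text{ for every }k,\qquad n_{t,y}\gtrsim t.\tag{3}$$

The first bound supplies the moment hypothesis in our applications of Lemma 1.

Put $T_s=\theta\cdot X_s$, and let $\bar X_t,\bar Y_t,\bar T_t$ be averages over the first $t$ examples. Then $\bar X_t=c_t+\bar Y_tw_t/2$, and

$$S_t:=\sum_{s\le t}(Y_s-\bar Y_t)(X_s-\bar X_t)=\frac{2n_{t,+}n_{t,-}}t\,w_t .$$

This identity suggests why the collapse is useful. Since $g$ is increasing, the labels can be nearly uncorrelated with the $T_s$ only if the $T_s$ are nearly constant. Queries spread out along $H_t$, so this forces $H_t$ to be nearly orthogonal to $\theta$. To make this precise, define

$$Q_t=\sum_{s\le t}(T_s-\bar T_t)^2,\qquad \Lambda_t=\sum_{s=1}^tp_s,\qquad \omega_t=t^{-1/2}+\Lambda_t/t.$$

Note that $p_t\le\omega_t$ and that $t\omega_t$ is increasing.

**Lemma 3.** *If $p_t\to0$, then*

$$t\omega_t\lesssim|S_t|\lesssim t\omega_t,\qquad |w_t|\lesssim\omega_t,\qquad|\bar Y_t-g(\bar T_t)|\lesssim\sqrt{\omega_t},\tag{4}$$

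$$-t^{o(1)}\le\theta\cdot S_t\le CQ_t+t^{o(1)},\qquad Q_t\le t^{1+o(1)}\omega_t.\tag{5}$$

*Proof.* **Step 1: the collapse.** Let $\Pi_t=\prod_y\prod_{j=m_0+1}^{n_{t,y}}(1-\frac1{2j})$. This product lies between constant multiples of $(n_{t,+}n_{t,-})^{-1/2}$. Put $W_t=w_t/\Pi_t$. By (1),

$$\zeta_t:=W_{t+1}-W_t=\frac{Y_{t+1}(X_{t+1}-c_t)}{N\Pi_{t+1}}.$$

By (3), $1\lesssim N\Pi_{t+1}\lesssim1$ and $|W_t|\lesssim|S_t|\lesssim|W_t|$.

An uncertainty query gives $|W_{t+1}|^2=|W_t|^2+|\zeta_t|^2$. A random query changes $|W_t|$ by at most $|\zeta_t|$. Since $x\mapsto\sqrt{x^2+|\zeta_t|^2}$ is 1-Lipschitz, induction yields

$$\Big|\,|W_t|-\Big(|W_{2m_0}|^2+\sum_{s<t,\ \mathrm{unc.}}|\zeta_s|^2\Big)^{1/2}\Big|\le\sum_{s<t,\ \mathrm{random}}|\zeta_s|.$$

Because $d\ge2$, (2) bounds the mean of $|X_{s+1}-c_s|^2$ from below for an uncertainty query. By Lemma 1(b), the sum of squares is both $\gtrsim t$ and $\lesssim t$, and the right side is $\lesssim\Lambda_t+t^{o(1)}$. Hence

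$$|S_t|\lesssim t\omega_t,\qquad\sqrt t\lesssim|S_t|+\Lambda_t+t^{o(1)}.\tag{6}$$

With (3), this also gives $|w_t|\lesssim\omega_t$.

**Step 2: the covariance.** Let $\kappa(x,x')=(g(x)-g(x'))(x-x')$. By (A1), $e^{-C(1+|x|)}\le g'(x)\le C$, so

$$e^{-C(1+|x'|)}\frac{|x-x'|^2}{1+|x-x'|}\le\kappa(x,x')\le C|x-x'|^2.\tag{7}$$

Since the terms $T_s-\bar T_t$ sum to zero,

$$\theta\cdot S_t=\sum_{s\le t}\kappa(T_s,\bar T_t)+\sum_{s\le t}(Y_s-g(T_s))(T_s-\bar T_t).\tag{8}$$

We use the following result of Lai and Wei [10, Lemma 1]. Let $e_s$ be bounded martingale differences and $\phi_s$ predictable vectors. Suppose that $\Gamma_t=\sum_{s\le t}\phi_s\phi_s^\top$ is eventually invertible and $\lambda_{\max}(\Gamma_t)\to\infty$. Then $|\Gamma_t^{-1/2}\sum_{s\le t}e_s\phi_s|^2=O(\log\lambda_{\max}(\Gamma_t))$.

Take $\phi_s=(1,T_s)$ and $e_s=Y_s-g(T_s)$, revealing each query before its label. For the initial examples set $e_s=0$. Their contribution to the last sum in (8) is $O(B_t)$. Cauchy–Schwarz with the vector $(-\bar T_t,1)$ bounds that sum in absolute value by $t^{o(1)}(1+\sqrt{Q_t})$.

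Let $Q_t'=\sum_{s\le t}\min\{1,(T_s-\bar T_t)^2\}$. Lemma 1(a) gives $Q_t\le t^{o(1)}Q'_t$. By (7), (8) and the inequality of arithmetic and geometric means,

$$e^{-CB_t}Q_t'-t^{o(1)}\le\theta\cdot S_t\le CQ_t+t^{o(1)}.\tag{9}$$

Together with (6), this gives $Q_t'\lesssim t\omega_t$ and proves (5). Since $g$ is bounded and Lipschitz, Lemma 1(a) also gives

$$|\bar Y_t-g(\bar T_t)|\le t^{-1/2+o(1)}+C\sqrt{Q_t'/t}\lesssim\sqrt{\omega_t}.$$

**Step 3: the lower bound.** Put $\xi_{s+1}=\min\{1,(T_{s+1}-T_s)^2\}$. Random queries and (2) give $\mathbb E_s\xi_{s+1}\ge p_s/C$. The triangle inequality gives $\sum_{s<t}\xi_{s+1}\le4Q_t'$. By Lemma 1(b) and (9), $\Lambda_t\lesssim|S_t|+t^{o(1)}$. With (6), we obtain $t\omega_t\lesssim|S_t|+t^{o(1)}$. The last term can be dropped because $t\omega_t\ge\sqrt t$. □

We can now identify the direction of the collapsing difference.

**Theorem 1.** *Assume (A1), (A2) and $p_t\to0$. Then almost surely*

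$$|u_t-\theta|^2\lesssim\omega_t+t^{-1/2+o(1)}.\tag{10}$$

*Under pure uncertainty sampling, $|w_t|\le t^{-1/2+o(1)}$, the offset $\hat M_t$ converges to a finite limit, and $u_t\to\theta$ with*

$$\limsup_{t\to\infty}\frac{\log|u_t-\theta|}{\log t}=-\frac14 .$$

*Proof.* **Step 1: a drift inequality.** Put $\alpha_t=|u_t-\theta|$ and

$$D_t=|S_t|-\theta\cdot S_t=\tfrac12|S_t|\alpha_t^2.$$

The increment of $S_t$ is $\sigma=\frac t{t+1}(Y_{t+1}-\bar Y_t)(X_{t+1}-\bar X_t)$. Expanding the norm gives

$$0\le D_{t+1}-D_t-(u_t-\theta)\cdot\sigma\le\frac{|\sigma|^2}{2|S_t|},$$

and $1/|S_t|\lesssim t^{-1/2}\le\omega_t$. For an uncertainty query, $|u_t\cdot(X_{t+1}-\bar X_t)|\le|w_t|/2$. Thus $\mathbb E_t|u_t\cdot\sigma|\lesssim|w_t|+p_t\lesssim\omega_t$. Moreover,

$$\tfrac{t+1}t\,\mathbb E_t[\theta\cdot\sigma]=\mathbb E_t\kappa(T_{t+1},\bar T_t)+(g(\bar T_t)-\bar Y_t)\,\mathbb E_t[T_{t+1}-\bar T_t].$$

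Let $m=\mathbb E_t|T_{t+1}-\bar T_t|$, so $m\lesssim1$. The function $x^2/(1+x)$ is convex on $[0,\infty)$. By (7) and Jensen's inequality, the first term is $\gtrsim m^2$. By (4), the absolute value of the second is $\lesssim m\sqrt{\omega_t}$.

The lower bound in (2) gives $m^2\ge(1-(u_t\cdot\theta)^2)/C$ for large $t$. By (4) and (5), eventually $u_t\cdot\theta\ge-1/2$, and then $1-(u_t\cdot\theta)^2\ge\alpha_t^2/4$.

We combine these estimates, using $\omega_s\le2\omega_t$ for $t/2\le s\le t$. For large $t$, there is $K=Ce^{CB_t}\ge1$ such that all these $s$ satisfy

$$\mathbb E_s[D_{s+1}-D_s]\le-\frac{\alpha_s^2}K+K\omega_t,\qquad\mathbb E_s(D_{s+1}-D_s)^2\le K(\alpha_s^2+\omega_t),\qquad|S_s|\le Kt\omega_t .$$

**Step 2: the upper bound.** Call $s\in[t/2,t)$ *good* if $\alpha_s^2\le36K^2\omega_t$. Suppose that no time in $[s,t)$ is good, and put $A=\sum_{j=s}^{t-1}\alpha_j^2$. Lemma 1(a) gives

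$$D_t-D_s\le-\frac A{2K}+t^{o(1)}(1+\sqrt A)\le-\frac A{4K}+t^{o(1)}.\tag{11}$$

For $s=\lceil t/2\rceil$, we would have $A\ge12K^2t\omega_t$ and $D_s\le2Kt\omega_t$. Then (11) would give $D_t<0$ for large $t$, which is impossible. So there is a last good time $s$. We apply (11) from $s+1$ and bound the one remaining increment by Lemma 1(a):

$$D_t\le D_s+t^{o(1)}\le18K^3t\omega_t^2+t^{o(1)}.$$

Dividing by $|S_t|/2\gtrsim t\omega_t$ proves (10).

**Step 3: pure uncertainty sampling.** Now $\omega_t=t^{-1/2}$. Thus $\alpha_t\le t^{-1/4+o(1)}$, and (4) gives the bound on $w_t$. For $t\le t'\le2t$, (5) yields

$$t(\bar T_t-\bar T_{t'})^2\le Q_{t'}\le t^{1/2+o(1)}.$$

Summing over dyadic blocks shows that $\bar T_t$ converges. So does $\hat M_t=\bar T_t+(u_t-\theta)\cdot c_t-\bar Y_t\,\theta\cdot w_t/2$.

Finally, $Q_{s+1}-Q_s\le(T_{s+1}-\bar T_s)^2$ and $|T_{s+1}-\bar T_s|\le\alpha_s|X_{s+1}-c_s|+|w_s|/2$. Since $\theta\cdot S_t\ge|S_t|/2$ eventually, (4) and (5) imply

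$$\sqrt t\le t^{o(1)}(1+Q_t)\le t^{o(1)}\Big(1+\sum_{s<t}\alpha_s^2\Big).$$

Hence $\alpha_t=O(t^{-1/4-\eta})$ fails for every $\eta>0$. □

In particular, the limiting score $\theta\cdot x$ ranks examples exactly as the true posterior does. It remains to examine the threshold applied to this score.

## 5 Theoretical Investigation of the Offset

We now consider two equally likely Gaussian classes with a shared positive definite covariance. The system commutes with translations, so we may take them to be $\mathcal N(\pm\mu,\Sigma)$ with $\mu\ne0$. Write

$$\langle x,x'\rangle=x^\top\Sigma^{-1}x',\qquad\|x\|^2=\langle x,x\rangle,\qquad\delta=\|\mu\|,\qquad\beta_t=\langle\mu,c_t\rangle.$$

Here $\mathbb E[Y\mid X=x]=\tanh\langle\mu,x\rangle$, so (A1) holds with Fisher's direction $\theta=\Sigma^{-1}\mu/|\Sigma^{-1}\mu|$. Up to a constant, $-\log f(x)=\frac12\|x\|^2-\log\cosh\langle\mu,x\rangle$. Thus (A2) holds with

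$$U(x)=\tfrac12\|x\|^2-\sqrt{\langle\mu,x\rangle^2+4\delta^4},$$

whose Hessian lies between $\Sigma^{-1}/2$ and $\Sigma^{-1}$.

Under random sampling, $u_t\to\mu/|\mu|$. This equals $\theta$ only if $\mu$ is an eigenvector of $\Sigma$. For example, take $\mu=(\eta,\eta)$ and $\Sigma=\operatorname{diag}(1,\eta^4)$. As $\eta\to0$, the limiting error of random sampling tends to $1/2$, while the Bayes error tends to zero.

### 5.1 Two Constraints on the Boundary

With respect to $\langle\cdot,\cdot\rangle$, the unit normal of $H_t$ is $v_t=\Sigma u_t/\|\Sigma u_t\|$. Put

$$a_t=\langle v_t,\mu\rangle,\quad b_t=\langle v_t,c_t\rangle,\quad\tau_t=\tanh(a_tb_t),\quad P_tx=x-\langle v_t,x\rangle v_t.$$

By Gaussian conditioning, the label of an uncertainty query has mean $\tau_t$, and

$$X_{t+1}=b_tv_t+P_t(Y_{t+1}\mu+Z),\tag{12}$$

where $Z\sim\mathcal N(0,\Sigma)$ is independent of the label and the past. A random query obeys the same formulas with $v_t$ replaced by $0$.

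The first constraint takes the place of the nested intervals in [16].

**Lemma 4.** *For Gaussian classes, $B_t$ is almost surely bounded.*

*Proof.* Put $(\lambda_s,e_{s,y})=(a_sb_s,|b_s-ya_s|)$ if query $s+1$ is an uncertainty query, and $(0,0)$ otherwise. Given the past and the query type, label $y$ has probability $\pi_{s,y}=(1+y\tanh\lambda_s)/2$. Given this label as well, the mean of $X_{s+1}-y\mu$ has norm $e_{s,y}$.

Apply Lemma 1(a), revealing each query type one step early. With (3), it gives for large $t$

$$\|\hat\mu_{t,y}-y\mu\|\le\frac{\sum_{s<t}\pi_{s,y}e_{s,y}}{\sum_{s<t}\pi_{s,y}}+t^{-1/3}.\tag{13}$$

If $\rho\ge\max\{|b_s|,\delta\}$, expanding $(\rho\mp b_s)(\rho\pm ya_s)\ge0$ shows that $e_{s,y}\le\rho-y\lambda_s/\rho$. This bound also holds for random queries.

Let $\rho_t=\max\{2\delta,\max_{s\le t}\|c_s\|\}$ and take $\rho=\rho_{2t}$. The bound then holds for all $s\le2t$. For $s\le t$, we have $|\lambda_s|\le\rho\rho_t/2$, which gives the stronger bound

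$$e_{s,y}\le\rho_t-\frac{y\lambda_s}{\rho_t}\le\rho-\frac{y\lambda_s}\rho-\frac{\rho-\rho_t}2.$$

Fix $t'\in(t,2t]$, and let $\bar\lambda_y$ be the average of $\lambda_s$ over $s<t'$ with weights $\pi_{s,y}$. The weight $\pi_{s,+}$ increases with $\lambda_s$, and $\pi_{s,-}$ decreases. Chebyshev's sum inequality therefore gives $\bar\lambda_+\ge\bar\lambda_-$.

For large $t$, one of the classes has at least a third of its weight on steps $s\le t$. Adding (13) over both classes at time $t'$, we get

$$2\|c_{t'}\|\le2\rho-\frac{\bar\lambda_+-\bar\lambda_-}\rho-\frac{\rho-\rho_t}6+2t^{-1/3}.$$

If $\rho>\rho_t$, choose $t'$ with $\|c_{t'}\|=\rho$. It follows that $\rho_{2t}-\rho_t\le12t^{-1/3}$. These increments are summable along powers of two. Hence $c_t$ is bounded, and (13) bounds the means. □

From now on, $\lesssim$ hides only a constant. The second constraint says that $t$ examples cannot locate the center of the mixture more accurately than order $t^{-1/2}$.

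**Lemma 5.** *There is a deterministic $C_0$ such that $\mathbb P(\sqrt t\,|\beta_t|<1/k)\le C_0/\sqrt k$ for all $t$ and all integers $k\ge1$.*

*Proof.* Let $\mathbb P_h$ be the law of the system when both true means are shifted by $h\mu/\delta^2$, where $|h|\le2$. Under $\mathbb P_h$, the variable $\beta_t-h$ has the law of $\beta_t$ under $\mathbb P$.

Fix the history and the query type. The shift changes the argument of $\tanh$ in the label law by at most $|h|$. The likelihood ratio of the label thus has mean one and lies in $[e^{-2|h|},e^{2|h|}]$, so its second moment is $1+O(h^2)$.

Given the label, the Gaussian in (12) moves within its support by a vector of norm at most $|h|/\delta$. Its likelihood ratio has second moment at most $e^{h^2/\delta^2}$. The same bound holds for the initial examples. By iterated conditioning, the likelihood ratio of the history up to time $t$ has second moment at most $e^{C_1th^2}$, with $C_1$ deterministic.

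For $j=1,\dots,k$, let $h_j=2j/(k\sqrt t)$ and $A_j=\{\sqrt t\,|\beta_t-h_j|<1/k\}$. By Cauchy–Schwarz,

$$\mathbb P(\sqrt t\,|\beta_t|<1/k)^2=\mathbb P_{h_j}(A_j)^2\le e^{4C_1}\,\mathbb P(A_j).$$

The events $A_j$ are disjoint, so summing over $j$ finishes the proof. □

### 5.2 Consistency Given Random Queries

**Theorem 2.** *Consider the equally likely classes $\mathcal N(\pm\mu,\Sigma)$ in dimension $d\ge2$.*

*(i) If $p_t\to0$ and $\sum_tp_t/t=\infty$, the error of the classifier converges almost surely to the Bayes error.*

*(ii) If $\sum_tp_t/t<\infty$, then almost surely $H_t$ converges to a hyperplane that is parallel to the Bayes boundary and different from it. This includes pure uncertainty sampling.*

*(iii) If $\lim_tp_t>0$ and $\mu$ is not an eigenvector of $\Sigma$, the error converges to the Bayes error with probability zero.*

*Proof.* The error is $\frac12[\Phi(b_t-a_t)+\Phi(-b_t-a_t)]$, where $\Phi$ is the standard normal distribution function. It tends to the Bayes error $\Phi(-\delta)$ if and only if $v_t\to\mu/\delta$ and $b_t\to0$.

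We first collect estimates for (i) and (ii), where $p_t\to0$. Let $q_t=t^{-1/3}+\Lambda_t/t$. This sequence decreases to zero, and $tq_t$ increases. Since $\Lambda_s/s$ is nonincreasing,

$$\frac{\Lambda_s}{s^2}\le\frac{p_s}s+\frac{\Lambda_{s-1}}{s-1}-\frac{\Lambda_s}s.$$

Consequently, as $t\to\infty$ and uniformly in $t'>t$,

$$\sum_{s=t}^{t'-1}\frac{q_s}s\le\sum_{s=t}^{t'-1}\frac{p_s}s+o(1).\tag{14}$$

Put $r_t=t\bar Y_t/(t+2)$. By (3), $|r_t|$ stays bounded away from one. Using (4), (10), Lemma 4 and $a_tb_t=\beta_t-\langle P_t\mu,c_t\rangle$, we obtain

$$\|w_t\|+p_t\le Cq_t,\qquad\|v_t-\mu/\delta\|+\|P_t\mu\|+|\tau_t-\tanh\beta_t|+|r_t-\tanh\beta_t|\le C\sqrt{q_t}.\tag{15}$$

Let $\gamma_t=1/((t+2)(1-r_t^2))$, so that $1/(2t)\le\gamma_t\le C/t$. In (1), $1/(2N)=\gamma_t(1-Yr_t)$. By (12), an uncertainty query gives

$$c_{t+1}-c_t=\gamma_t(1-Yr_t)\big[Y(P_t\mu-w_t/2)-P_tc_t+P_tZ\big].\tag{16}$$

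Averaging over both query types,

$$\begin{aligned}\mathbb E_t[c_{t+1}-c_t]={}&\gamma_t(1-p_t)\big[(\tau_t-r_t)(P_t\mu-w_t/2)-(1-r_t\tau_t)P_tc_t\big]\\&-\gamma_tp_t\big[r_t(\mu-w_t/2)+c_t\big].\end{aligned}\tag{17}$$

**Case (i).** By (15), the inner product of $c_t$ with the first bracket in (17) is at most

$$Cq_t\|P_tc_t\|+Cq_t^{3/2}-\|P_tc_t\|^2/C,$$

which is at most $Cq_t^{3/2}$ after enlarging $C$. Its inner product with the second bracket is at least $\|c_t\|^2-C\sqrt{q_t}$, because $\beta_t\tanh\beta_t\ge0$. Also, $\mathbb E_t\|c_{t+1}-c_t\|^2\le C/t^2$. Therefore

$$\mathbb E_t\|c_{t+1}\|^2-\|c_t\|^2\le-\frac{p_t}t\|c_t\|^2+\frac{Cq_t^{3/2}}t.$$

The martingale part of $\|c_t\|^2$ converges by Lemma 1(c). With (14), we obtain uniformly in $t'>t$

$$\|c_{t'}\|^2-\|c_t\|^2\le\sum_{s=t}^{t'-1}\frac{p_s}s\big(C\sqrt{q_t}-\|c_s\|^2\big)+o(1).$$

Fix $\eta>0$. Since $\sum p_s/s=\infty$, the sequence $\|c_s\|^2$ is at most $\eta$ infinitely often. The same inequality shows that late excursions above $\eta$ exceed it by only $o(1)$. Thus $c_t\to0$. Together with (15), this proves (i).

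**Case (ii).** We show that $c_t$ converges, and that convergence to the correct point would be too fast for Lemma 5.

*Convergence.* By (14), $\sum q_t/t<\infty$. Summing over $[\sqrt t,t]$ and using monotonicity gives $q_t\log t\to0$.

Write $c_t=\beta_t\mu/\delta^2+z_t$, so that $\langle\mu,z_t\rangle=0$, and put $L_t=\frac1t\sum_{s<t}\|c_s\|$. We have $|\mathbb E_sY_{s+1}|\le|\tau_s|\le\delta\|c_s\|$ and

$$\mathbb E_sX_{s+1}=(1-p_s)(b_sv_s+\tau_sP_s\mu).$$

By (15), the component of this vector orthogonal to $\mu$ has norm at most $C\sqrt{q_s}\|c_s\|$. Lemma 1(c) and $c_t=\bar X_t-\bar Y_tw_t/2$ now yield

$$|r_t|\le C(L_t+\nu_t),\qquad\|z_t\|\le\frac Ct\sum_{s<t}\sqrt{q_s}\,\|c_s\|+C\nu_t.\tag{18}$$

Since $sq_s$ increases, $\frac1t\sum_{s<t}\sqrt{q_s}\le2\sqrt{q_t}$. Hence $\|z_t\|\le C\sqrt{q_t}$.

Next, $\langle\mu,P_tc_t\rangle=\beta_t\|P_t\mu\|^2/\delta^2+\langle P_t\mu,z_t\rangle$. Eqs. (15)–(17) therefore give

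$$|\mathbb E_t[\beta_{t+1}-\beta_t]|\le\frac Ct\Big(q_t(\|c_t\|+|r_t|)+\sqrt{q_t}\,\|z_t\|\Big),\qquad\mathbb E_t(\beta_{t+1}-\beta_t)^2\le\frac{Cq_t}{t^2}.\tag{19}$$

The drift is $O(q_t/t)$, which is summable. The martingale tail $R_t=\sum_{s\ge t}(\beta_{s+1}-\mathbb E_s\beta_{s+1})$ is $O(\nu_t)$ by Lemma 1(c). So $\beta_t$ has a limit $\beta_\infty$, and $H_t$ converges to $\{x:\langle\mu,x\rangle=\beta_\infty\}$.

By (19), the total conditional variance of $R_t$ is almost surely $o(1/t)$. Stop the martingale before this variance exceeds $\eta^3/t$ and apply Chebyshev's inequality. This gives $\limsup_t\mathbb P(\sqrt t\,|R_t|>\eta)\le\eta$ for every $\eta>0$. Hence $\sqrt t\,R_t\to0$ in probability.

*A first rate on $\{\beta_\infty=0\}$.* On this event, (19) gives

$$|\beta_t+R_t|\le\sum_{s\ge t}\frac Cs\Big(q_s(\|c_s\|+|r_s|)+\sqrt{q_s}\,\|z_s\|\Big).\tag{20}$$

Put $G_t=\sup_{s\ge t}\|c_s\|+L_t+\nu_t$. Since $q_j\to0$ and $tG_t\to\infty$, we have $\sum_{j<t}\sqrt{q_j}\|c_j\|=o(tG_t)$. By (18), uniformly in $s\ge t$,

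$$\|c_s\|+|r_s|\le CG_t,\qquad\|z_s\|\le C\sqrt{q_s}\,G_t+o(G_t)\frac ts+C\nu_s.$$

Insert these bounds into (20) and use $\sum_{s\ge t}q_s/s\to0$. Both $\sup_{s\ge t}|\beta_s|$ and $\sup_{s\ge t}\|z_s\|$ are then at most $o(G_t)+C\nu_t$. Rearranging gives $\|c_t\|\le L_t/4+C\nu_t$ for large $t$. Thus

$$(t+1)L_{t+1}\le\Big(1+\frac1{4t}\Big)tL_t+C\nu_t.$$

Iterating yields $tL_t\le Ct^{1/4}(1+\sum_{s<t}s^{-1/4}\nu_s)\le Ct\nu_t$. Hence $\|c_t\|+|r_t|\le C\nu_t$.

*Excluding the correct limit.* We insert this rate into (20) again. On $\{\beta_\infty=0\}$,

$$|\beta_t+R_t|\le C\sum_{s\ge t}\frac{\sqrt{q_s\log s}}{s^{3/2}}=o(t^{-1/2}).$$

Therefore $\sqrt t\,\beta_t\mathbf 1\{\beta_\infty=0\}\to0$ in probability. For every $k$, Lemma 5 implies

$$\mathbb P(\beta_\infty=0)\le\liminf_{t\to\infty}\mathbb P(\sqrt t\,|\beta_t|<1/k)\le C_0/\sqrt k.$$

Letting $k\to\infty$ proves (ii).

**Case (iii).** Let $p=\lim p_t>0$, and consider the event that $v_t\to\mu/\delta$ and $b_t\to0$. On this event, (12) gives

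$$\mathbb E_t\mathbf 1\{Y_{t+1}=y\}\to\tfrac12,\qquad\mathbb E_t[X_{t+1}\mathbf 1\{Y_{t+1}=y\}]\to\tfrac12\,py\mu.$$

By Lemma 1(a), $\hat\mu_{t,y}\to py\mu$, so $u_t\to\mu/|\mu|$. But $v_t\to\mu/\delta$ means $u_t\to\theta$. Hence $\mu$ is parallel to $\Sigma^{-1}\mu$, contrary to the assumption. □

For example, let $p_t=(\log(t+2))^{-k}$ with a real exponent $k\ge0$, and suppose that $\mu$ is not an eigenvector of $\Sigma$. The system is then almost surely consistent exactly when $0<k\le1$. No polynomially decaying schedule suffices.

## 6 Conclusions

We asked what survives the collapse of the class means under uncertainty sampling. In dimension at least two, their difference aligns with the Bayes direction, although the true mean difference generally points elsewhere. For balanced Gaussian classes, the offset almost surely settles at a wrong value. Outside the eigenvector case, random queries restore consistency exactly when their probability vanishes and $\sum p_t/t$ diverges.

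The results are asymptotic and concern two classes, fixed features and unlimited unlabeled data. Within this setting, the same sampling bias that makes the ranking optimal leaves the threshold wrong. Whether this also occurs with learned features remains open.

## Appendix A: Proof of Lemma 1

It suffices to treat real $\xi_t$. Fix $\eta>0$, and replace $\xi_{j+1}$ by zero when $|\xi_{j+1}|>j^\eta$. By Markov's inequality with large $k$ and the conditional Borel–Cantelli lemma, only finitely many terms change. The first two conditional moments change by summable amounts.

Freedman's inequality [5] concerns a martingale $M$ starting at zero, with increments bounded by $b$ and total conditional variance $V$. It states that

$$\mathbb P(|M|\ge x,\ V\le v)\le2\exp\big(-x^2/(2v+2bx)\big).$$

Apply it to the truncated and centered sum over $[s,t)$, with $b=2t^\eta$, an integer $1\le v\le\lceil t^{1+2\eta}\rceil$, and $x=t^{2\eta}\sqrt v$. The probability is at most $2e^{-t^\eta/6}$, which is summable over all $s$, $v$ and $t$. Since $\eta$ is arbitrary, Borel–Cantelli proves (a).

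For (b), $\mathbb E_j\xi_{j+1}^2\le j^\eta\,\mathbb E_j\xi_{j+1}$ up to a summable error. Now apply (a) and the inequality of arithmetic and geometric means.

For (c), stopping reduces the claim to a deterministic bound on the conditional fourth moments. The Burkholder and Doob inequalities then give $\mathbb E\max_{t\le2^k}|\sum_{j<t}\tilde\xi_{j+1}|^4=O(4^k)$. So the maximum exceeds $\sqrt{k2^k}$ with probability $O(k^{-2})$. Borel–Cantelli gives the first bound, and summation by parts gives the second. □

## Appendix B: Proof of Lemma 2

Query $s+1$ is drawn from a set $H$ containing $c_s$. By (A2),

$$U(X_{s+1})\le U(c_s)+\xi_{s+1},\qquad\xi_{s+1}=C|X_{s+1}-x_H|^2,$$

with deterministic $C$. By (2), $\xi_{s+1}$ has a uniformly bounded second moment given the past and $Y_{s+1}$. Let $\xi'_{s+1}$ be its conditional mean given this information. The martingale

$$\sum_s\mathbf 1\{Y_s=y\}\,(\xi_s-\xi_s')/n_{s,y}$$

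is bounded in $L^2$. By Kronecker's lemma, the average of $\xi_s$ over class $y$ stays bounded if $n_{t,y}\to\infty$. Otherwise this average is eventually constant. For the initial examples, set $\xi_s=|U(X_s)-U(c_{2m_0})|$.

Let $V_t=\max_{s\le t}U(c_s)$. Every example with $s\le t$ satisfies $U(X_s)\le V_t+\xi_s$. By convexity, $U(\hat\mu_{t,y})\le V_t+C$.

At any time $t'\in(t,2t]$, the first $t$ examples make up at least half of one class. Convexity therefore also gives

$$U(c_{t'})\le\tfrac14V_t+\tfrac34V_{2t}+C.$$

Thus $V_{2t}\le V_t+4C$, and $V_t=O(\log t)$. Since $U$ grows quadratically, $B_t=O(\sqrt{\log t})$. □
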